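# Optimal adaptive rates for monotone μ-thresholding rules on random wavelet series

Claude

*Autonomous unpublished manuscript*

**Abstract** The μ-thresholding rules of Autin (2008) keep a wavelet coefficient when a sup-norm Lipschitz statistic of the data exceeds a threshold. We ask how much of the logarithmic loss of hard thresholding this class can recover for the $\mathcal B^0_{p,p}$-risk, under the monotonicity and threshold assumptions of Autin's maxiset theorem. The signals are wavelet series with independent amplitudes, whose tails are suitably regular and whose scales lie in a Besov body of smoothness $s$ and finite index $\pi$. We give a rate that each rule can beat for at most countably many $s$. One maximum-block rule attains it almost surely for every $s$ if $\pi\ge p$, and above an explicit value of $s$ otherwise. For Gaussian amplitudes, the factor $\log(1/\varepsilon)$ becomes $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For Student amplitudes with $\nu>\max(p,\pi)$ degrees of freedom, it becomes $(\log(1/\varepsilon))^{(\nu-\pi)/(\nu+2s\pi)}$. The countable exception is necessary: for Gaussian amplitudes and $\pi\ge p$, the loss can be made to diverge arbitrarily slowly on any given countable set of values of $s$.

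**Keywords** Adaptation · Block thresholding · Lower bounds · Maxisets · Random wavelet series

**Mathematics Subject Classification** Primary 62G05 · Secondary 62G20 · 65T60

## 1 Introduction

Wavelet thresholding adapts to unknown smoothness at a logarithmic price. In white noise of level $\varepsilon$, the usual rate of hard thresholding at smoothness $s$ is
$$(\varepsilon^2\Lambda_\varepsilon)^{sp/(1+2s)},\qquad \Lambda_\varepsilon=\log(1/\varepsilon),$$
whereas the minimax rate corresponds to $\Lambda_\varepsilon=1$.

Following the maxiset approach of Cohen et al. (2001) and Kerkyacharian and Picard (2000), Autin (2008) introduced the μ-thresholding rules and described their maxisets. He showed that taking decisions by groups can enlarge the maxiset of hard thresholding, for instance with blocks of length $O((\log(1/\varepsilon))^{p/2})$. Such inclusions do not measure the gain. Nor do they tell whether another rule of the class would do much better, and the class is wide, since each decision may involve all the observed coefficients.

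The closest lower bounds that we know are those of Cai (2008). He proved that separable rules must pay the logarithm, and that rate-adaptive estimators must pool at least a logarithmic number of coefficients. These bounds leave out rules with unlimited pooling. Autin et al. (2011, 2014) identified best rules within particular families of tree and block estimators. Fraysse (2009) obtained generic lower bounds for limited and elitist rules, at the precision of the power of $\varepsilon$.

We give a lower bound for all the rules covered by Autin's maxiset theorem. It concerns signals with coefficients $\sigma_{jk}Z_{jk}$, where the $Z_{jk}$ are independent copies of a variable $Z$ and $\sigma$ is an unknown element of a Besov body of indices $s$ and $\pi<\infty$. Related random signals appear in Aubry and Jaffard (2002) and Zhang (2005). We look for the rates whose maxisets contain these signals almost surely. The answer depends on the tails of $Z$:

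| Law of $Z$ | Optimal factor $\Lambda_\varepsilon$ |
|---|---|
| random sign | $\log(1/\varepsilon)$ |
| Gaussian | $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| Laplace | $\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2$ |
| Student, $\nu>\max(p,\pi)$ | $(\log(1/\varepsilon))^{(\nu-\pi)/(\nu+2s\pi)}$ |

Optimality has the following meaning. No rule improves the order of this factor for uncountably many $s$ (Theorem 3.1). One rule attains it for all $s$ satisfying condition (3.6) below, which is automatic when $\pi\ge p$ (Theorem 3.2).

In that range, Autin's maximum-block rule cannot be improved within the class on Gaussian signals, while his four other examples gain nothing. On Student signals it can be improved by a power of the logarithm, using longer blocks than his results allow.

The lower bound comes from a coupling which places a dense random level uniformly close to a sparse one. It cannot be obtained by comparing two fixed values of $s$: for Gaussian signals with $\pi\ge p$, adaptation over any countable set is almost free (Theorem 4.1). The passage from close pairs of parameters to countability is similar to an argument of Vovk (2009) on parametric superefficiency.

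Section 2 describes the model, the rules and the signals. Section 3 proves the two bounds. Section 4 treats particular rules and shows that two restrictions of the lower bound are necessary.

## 2 Model, estimators and signals

### 2.1 Model

We use the sequence form of the white noise model,
$$y_{jk}=\beta_{jk}+\varepsilon\xi_{jk},\qquad j\ge-1,\quad -a<k<2^j,$$
where $a$ is a positive integer and the $\xi_{jk}$ are independent $\mathcal N(0,1)$ variables. A signal $f$ is identified with its sequence $\beta$. Level $j$ has $n_j$ indices, with $2^j\le n_j\le a2^j$ for $j\ge0$.

Fix $1\le p<\infty$ and put $w_j=2^{j(p/2-1)}$. The risk is
$$R_\varepsilon(f)=\mathbb E\|\hat f-f\|^p_{\mathcal B^0_{p,p}}=\mathbb E\sum_jw_j\sum_k|\hat\beta_{jk}-\beta_{jk}|^p ,$$
where the expectation is over the noise only. The maxiset $\mathrm{MS}(\hat f,\rho_\varepsilon)$ consists of the $f$ such that $R_\varepsilon(f)=O(\rho_\varepsilon)$ as $\varepsilon\to0$.

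Throughout the paper,
$$\lambda_\varepsilon=m\varepsilon\sqrt{\log(1/\varepsilon)},\qquad m\ge4\sqrt{p+1}.$$
Let $j_\lambda$ be the least integer with $2^{-j_\lambda}\le\lambda^2$, and let $I_\lambda=\{(j,k):j<j_\lambda\}$. For small $\lambda$ we write
$$L=\log(1/\lambda),\qquad \bar\varepsilon=\lambda/\sqrt L ,$$
so that $\bar\varepsilon\sim m\varepsilon$ when $\lambda=\lambda_\varepsilon$. By a union bound, the event $\Omega_\varepsilon=\{\max_{I_{\lambda_\varepsilon}}\varepsilon|\xi_{jk}|\le\lambda_\varepsilon/2\}$ satisfies
$$\mathbb P(\Omega_\varepsilon^c)\le C\varepsilon^{m^2/8-2}\le C\varepsilon^{2p}. \tag{2.1}$$
The positive constants $c$ and $C$ may change at each occurrence.

### 2.2 Monotone μ-thresholding rules and examples

**Definition 2.1** A *μ-thresholding rule* is given by
$$\hat\beta_{jk}=y_{jk}\mathbf 1\{\mu_{jk}(\lambda_\varepsilon,y)>\lambda_\varepsilon\}\quad\text{on }I_{\lambda_\varepsilon},$$
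and $\hat\beta_{jk}=0$ elsewhere, where the nonnegative functions $\mu_{jk}$ satisfy
$$|\mu_{jk}(\lambda,y)-\mu_{jk}(\lambda,y')|\le\max_{(j',k')\in I_\lambda}|y_{j'k'}-y'_{j'k'}|. \tag{2.2}$$
The rule is *monotone* if
$$\mu_{jk}(\lambda',y)\ge\mu_{jk}(\lambda,y)\qquad\text{for }\lambda'\le\lambda,\ (j,k)\in I_\lambda. \tag{2.3}$$

Condition (2.2) restates Autin's definition. Condition (2.3) and the bound on $m$ are the hypotheses that his Theorem 3.1 puts on the rule.

His five examples correspond to the following choices of $\mu_{jk}$.

1. **Hard thresholding:** $|y_{jk}|$.
2. **Mean-block:** the $\ell_p$-mean of $|y_{jk'}|$ over the block containing $k$.
3. **Maximum-block:** the maximum of $|y_{jk'}|$ over that block.
4. **Maximean-block:** the larger of the first two statistics.
5. **Hard tree:** the maximum of $|y_{j'k'}|$ over a binary tree rooted at $(j,k)$, with $2^{j'-j}$ nodes at each level $j\le j'<j_\lambda$.

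When we construct a maximum-block rule, the blocks of level $j$ are the traces of the intervals $[il_j,(i+1)l_j)$, $i\in\mathbb Z$. The length $l_j=l_j(\lambda)$ is a power of two, nondecreasing in $1/\lambda$. The partitions are then nested, so the rule is monotone.

### 2.3 Random wavelet series

For $s>0$ put
$$r=\frac p{1+2s},\qquad d_j=d_j(s)=2^{-j(s+1/2)}.$$
Thus $p-r=2sp/(1+2s)$ and $w_jn_j\asymp2^{jp/2}=d_j^{-r}$. For $1\le\pi\le\infty$ let
$$\Sigma(s,\pi)=\Big\{\sigma:\ \sigma_{jk}\ge0,\ \Big(\frac1{n_j}\sum_k\sigma_{jk}^\pi\Big)^{1/\pi}\le d_j\ \text{ for all }j\Big\},$$
with a maximum over $k$ when $\pi=\infty$. Given independent copies $Z_{jk}$ of $Z$, independent of the noise, let $f_\sigma$ have coefficients $\beta_{jk}=\sigma_{jk}Z_{jk}$.

**Definition 2.2** An estimator *attains the rate $\rho_\varepsilon$ on $\Sigma(s,\pi)$* if, for every $\sigma\in\Sigma(s,\pi)$, almost surely $f_\sigma\in\mathrm{MS}(\hat f,\rho_\varepsilon)$.

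No uniformity in $\sigma$ or in the realization is required.

We take $Z=Sq(1/U)$, where $U$ is uniform on $(0,1)$ and $S$ is an independent random sign. The function $q:[1,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $q(2)>0$. In particular,
$$\mathbb P(|Z|>q(x))\le1/x\le\mathbb P(|Z|\ge q(x)).$$
Until Sect. 4.2, we assume that $1\le\pi<\infty$ and that the following hold for some $A\ge1$ and $\nu>\max(p,\pi)$.

- **(A1)** $q(xz)\le Aq(x)z^{1/\nu}$ for $x\ge2$ and $z\ge1$.
- **(A2)** For each $x\ge2$ there is $b(x)\ge0$ such that $|q(xz)-b(x)q(z)|\le Aq(x)$ for all $z\ge1$.

By (A1), $q(x)\le Cx^{1/\nu}$, and $Z$ has moments of all orders below $\nu$. We have two families in mind.

**Log-concave tails.** This means that $t\mapsto q(e^t)$ is concave. It covers random signs ($q=1$), Gaussian variables ($q(x)\sim\sqrt{2\log x}$) and Laplace variables ($q(x)=\log x$). Concavity and nonnegativity give
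$$0\le q(xz)-q(z)\le q(x),\qquad q(x^t)\le tq(x)\quad(t\ge1). \tag{2.4}$$
So (A2) holds with $b=1$. Also $q(xz)\le q(x)(1+\log_2z)$ for $x\ge2$, so (A1) holds for every $\nu$.

**Student tails.** With $\nu$ degrees of freedom, $\mathbb P(|Z|>t)=ct^{-\nu}(1+O(t^{-2}))$. Hence $q(x)=c^{1/\nu}x^{1/\nu}+O(1)$ on $[1,\infty)$. Both assumptions hold, with $b(x)=x^{1/\nu}$.

## 3 Optimal rates associated with μ-thresholding rules

### 3.1 The critical block length

Define $l=l_s(\lambda)$ by
$$l^{1/\pi}q(l)^{2s}=L^{s+1/2}. \tag{3.1}$$

**Lemma 3.1** *There is $\lambda_0>0$ such that (3.1) has a unique solution $l\ge2$ for all $s>0$ and $\lambda<\lambda_0$. It is continuous in $\lambda$ and nondecreasing in $s$ and in $1/\lambda$. Uniformly for $s,s'$ in a bounded set,*
$$L^{\pi/2}\le l_s(\lambda)\le L^C,\qquad\Big|\log\frac{l_s(\lambda)}{l_{s'}(\lambda)}\Big|\le C|s-s'|\log L,\qquad l_s(\lambda/2)\le Cl_s(\lambda).$$

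*Proof* With $\theta=1/(1+2s)$, the equation reads $F_\theta(l)=\frac12\log L$, where
$$F_\theta(x)=\frac\theta\pi\log x+(1-\theta)\log q(x).$$
As a function of $\log x$, this is continuous and increases with slope at least $\theta/\pi$.

Since $\nu>\pi$, there is $x_0\ge2$ such that $q(x)<x^{1/\pi}$ for $x\ge x_0$. On that half-line, $F_\theta(x)$ increases with $\theta$ and is at most $\pi^{-1}\log x$. For $L>\max(3,x_0^{2/\pi})$ there is therefore a unique solution, and it exceeds $x_0$. The continuity, the monotonicity and the first two bounds follow.

The other bounds follow from the slope estimate, together with $|F_\theta(l)-F_{\theta'}(l)|\le C|\theta-\theta'|\log l$. □

The rate of interest is
$$\rho_s(\lambda)=\Big(\frac\lambda{q(l_s(\lambda))}\Big)^{2sp/(1+2s)}.$$
It increases with $\lambda$. To any length $l\ge2$ we attach the two scales
$$u=\lambda/q(l),\qquad v=\lambda l^{-1/\pi}. \tag{3.2}$$
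For $l=l_s(\lambda)$, equation (3.1) says that
$$\rho_s(\lambda)=u^{p-r}=\bar\varepsilon^{\,p}v^{-r}. \tag{3.3}$$

### 3.2 Main result

**Theorem 3.1** *Let $1\le p,\pi<\infty$ and $m\ge4\sqrt{p+1}$. Assume (A1) and (A2) with $\nu>\max(p,\pi)$. For any monotone μ-thresholding rule, there are at most countably many $s>0$ for which the rule attains a rate $o(\rho_s(\lambda_\varepsilon))$ on $\Sigma(s,\pi)$.*

The proof uses the following coupling.

**Lemma 3.2** *For $l\ge2$ one can construct $Z$, a copy $Z'$ of $Z$, and a Bernoulli variable $X$ of mean $1/l$ independent of $Z'$, such that*
$$|Z-b(l)XZ'|\le Aq(l).$$
*Moreover, $b(l)\le3Aq(l)/q(2)$.*

*Proof* Write $Z=Sq(1/U)$ and put $X=\mathbf 1\{U\le1/l\}$. If $X=1$, set $Z'=Sq(1/(lU))$. If $X=0$, take for $Z'$ an independent copy of $Z$. In both cases the conditional law of $Z'$ is the law of $Z$.

The first inequality is (A2) when $X=1$, and follows from $|Z|\le q(l)$ when $X=0$. Finally, $b(l)q(2)\le q(2l)+Aq(l)\le3Aq(l)$. □

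*Proof of Theorem 3.1* Suppose that the set $E$ of such $s$ is uncountable. Put
$$\kappa=\min\Big(\frac1{8A},\frac{q(2)}{6A}\Big),\qquad c_1=\frac{2^{-p/2}}{20}\min\Big(\kappa q(2),\frac1{4m}\Big)^p .$$

*Step 1: uniformity.* Fix $s\in E$. For large integers $N$ let
$$\mathcal C_N=\Big\{f:\ R_\varepsilon(f)\le\tfrac{c_1}{10}\rho_s(\lambda_\varepsilon)\ \text{ for all }\varepsilon\le1/N\Big\}.$$
Each term of the series defining $R_\varepsilon$ is a continuous function of finitely many coefficients. So $\mathcal C_N$ is closed in the product topology. By Fatou's lemma, the sets
$$\{\sigma\in\Sigma(s,\pi):\ \mathbb P(f_\sigma\in\mathcal C_N)\ge0.9\}$$
are closed. Since $s\in E$, they cover the compact metrizable space $\Sigma(s,\pi)$. By Baire's theorem, one of them has nonempty interior.

Decreasing a coordinate preserves membership of $\Sigma(s,\pi)$, so finitely many coordinates can be approximated by rational ones. Hence there are $N$, $J$ and a rational array $h=(h_{jk})_{j<J}$, satisfying the constraints of $\Sigma(s,\pi)$, such that $\mathbb P(f_\sigma\in\mathcal C_N)\ge0.9$ for every $\sigma\in\Sigma(s,\pi)$ which begins with $h$. For these $\sigma$, Markov's inequality applied to the noise gives
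$$\mathbb P\Big(\|\hat f-f_\sigma\|^p_{\mathcal B^0_{p,p}}\ge c_1\rho_s(\lambda_\varepsilon)\Big)\le0.2\qquad(\varepsilon\le1/N). \tag{3.4}$$

There are only countably many triples $(N,J,h)$, so uncountably many $s\in E$ share one triple. A set of reals has at most countably many points that are isolated from the right. We can thus find $s$ and a sequence $s'\downarrow s$, with $s'>s$, all sharing the same triple. All limits below are taken along this sequence, and $r'=p/(1+2s')$.

*Step 2: choice of the noise level.* Let $l=l_s(\lambda)$ and let $u,v$ be given by (3.2). For small $\lambda$,
$$v<u<1,\qquad\log(u/v)=O(\log L),\qquad\log(1/u)\sim L .$$
The continuous function $\log u/\log v$ is therefore smaller than $1$ and tends to $1$ as $\lambda\to0$. So we can choose $\lambda=\lambda(s')\to0$ such that
$$u^r=v^{r'}.$$
Then $r-r'=r'\log(u/v)/\log(1/u)$, whence $(u/v)^{r-r'}\to1$.

Define $\varepsilon$ by $\lambda_\varepsilon=\lambda$, and put $\lambda'=\lambda_{\varepsilon/2}\sim\lambda/2$. Using $l_{s'}\ge l_s$ and (3.3), we eventually have
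$$\rho_{s'}(\lambda')\le\rho_{s'}(\lambda)\le u^{p-r'}=\bar\varepsilon^{\,p}v^{-r'}(u/v)^{r-r'}\le2m^p\varepsilon^pu^{-r}. \tag{3.5}$$

Let $j$ be the largest integer with $2^{jp/2}\le u^{-r}=v^{-r'}$. Then
$$d_j(s)\ge u,\qquad d_j(s')\ge v,\qquad w_jn_j\ge2^{-p/2}u^{-r}.$$
Since $2^j\asymp u^{-2/(1+2s)}$, we have $n_j/l\to\infty$, and eventually $J\le j<j_\lambda$.

*Step 3: a dense signal and a sparse signal.* On level $j$, take independent triples $(Z_{jk},Z'_{jk},X_k)$ from Lemma 3.2. On the other levels take $Z'=Z$. Let $\sigma$ and $\sigma'$ begin with $h$, let
$$\sigma_{jk}=\kappa u,\qquad\sigma'_{jk}=\kappa u\,b(l)X_k,$$
and let both vanish on the remaining levels.

Clearly $\sigma\in\Sigma(s,\pi)$. With probability tending to one, $\sum_kX_k\le2n_j/l$. Since $\kappa ub(l)\le\lambda/2$, we then have $n_j^{-1}\sum_k(\sigma'_{jk})^\pi\le v^\pi$, so that $\sigma'\in\Sigma(s',\pi)$. Note that $\sigma'$ is independent of $Z'$.

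Define $\beta=\sigma Z$ and $\beta'=\sigma'Z'$ coordinatewise. Using the same noise in both experiments, set
$$y=\beta+\varepsilon\xi,\qquad y'=\beta'+\tfrac\varepsilon2\xi .$$
Lemma 3.2 gives $\|\beta-\beta'\|_\infty\le\kappa A\lambda\le\lambda/8$. On $\Omega_\varepsilon$, the two observations thus differ by at most $3\lambda/8$ on $I_\lambda$. By (2.2) and (2.3),
$$\mu_{jk}(\lambda,y)>\lambda\quad\Longrightarrow\quad\mu_{jk}(\lambda',y')\ge\mu_{jk}(\lambda,y')>5\lambda/8>\lambda'.$$
Every index kept in the first experiment is therefore kept in the second.

*Step 4: conclusion.* With probability tending to one, at least $n_j/5$ indices of level $j$ satisfy both $|Z_{jk}|\ge q(2)$ and $|\xi_{jk}|\ge1/2$. Suppose that this happens and that $\Omega_\varepsilon$ holds.

If at least half of these indices are killed in the first experiment, its loss is at least
$$\tfrac1{10}w_jn_j(\kappa q(2)u)^p\ge c_1\rho_s(\lambda).$$
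Otherwise at least half are kept in the second experiment. By (3.5), its loss is then at least
$$\tfrac1{10}w_jn_j(\varepsilon/4)^p\ge c_1\rho_{s'}(\lambda').$$

So one of these two loss bounds holds with probability $1-o(1)$. By (3.4), the first has probability at most $0.2$. By (3.4) for $s'$, applied conditionally on $\sigma'$, the second has probability at most $0.2+o(1)$. This is a contradiction. □

### 3.3 A rule attaining the bound

For $\lambda<\lambda_0$ and $1\le j<j_\lambda$, define $s(j,\lambda)>0$ by $2^{-j(s(j,\lambda)+1/2)}=\lambda$. Let $l_j(\lambda)$ be the largest power of two not exceeding $l_{s(j,\lambda)}(\lambda)$. In the other cases take $l_j(\lambda)=1$.

By Lemma 3.1, these lengths define a monotone maximum-block rule $\hat f^*$. It depends on $\pi$ and on the law of $Z$, but not on $s$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the rule $\hat f^*$ attains the rate $\rho_s(\lambda_\varepsilon)$ on $\Sigma(s,\pi)$ for every $s>0$ such that*
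$$\frac1\pi-\frac1p<2s\min\Big(\frac1p-\frac1\nu,\ \frac s{1+2s}\Big). \tag{3.6}$$

We first remove the noise, following the sufficiency part of Theorem 3.1 in Autin (2008). For $j<j_\lambda$ put
$$B_j=w_j\sum_k|\beta_{jk}|^p\mathbf 1\{\mu_{jk}(\lambda,\beta)\le2\lambda\},\qquad V_j=\bar\varepsilon^{\,p}w_j\sum_k\mathbf 1\{\mu_{jk}(\lambda,\beta)>\lambda/2\}.$$
Let $B$ and $V$ be their sums over $j<j_\lambda$, and let $T=\sum_{j\ge j_\lambda}w_j\sum_k|\beta_{jk}|^p$.

**Lemma 3.3** *If $\mu_{jk}(\lambda,y)\ge|y_{jk}|$ always holds, then $R_\varepsilon(f)\le C(B+V+T+\varepsilon^p)$ for small $\varepsilon$, with $\lambda=\lambda_\varepsilon$.*

*Proof* On $\Omega_\varepsilon$, condition (2.2) shows that every killed index of $I_\lambda$ is counted in $B$, and every kept index in $V$.

On $\Omega_\varepsilon^c$, the error at an index of $I_\lambda$ is at most $\lambda+\varepsilon|\xi_{jk}|$. Since $\sum_{j<j_\lambda}w_jn_j\le C\lambda^{-p}$, the Cauchy–Schwarz inequality and (2.1) bound this contribution by $C\varepsilon^p$. □

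The next lemma shows that a block of length $l$ lowers the effective threshold from $\lambda$ to $\lambda/q(l)$, even when the scales inside the block are unequal.

**Lemma 3.4** *Let $2\le l\le n$, and partition $n$ indices into at most $3n/l$ blocks of size at most $l$. Let $\beta_k=\sigma_kZ_k$, where $\sum_k\sigma_k^\pi\le nd^\pi$. Let $M_k$ be the maximum of $|\beta_{k'}|$ over the block of $k$. With $u,v$ as in (3.2) and $\gamma=\min\big(p,\pi\frac{\nu-p}{\nu-\pi}\big)$,*
$$\mathbb E\sum_k|\beta_k|^p\mathbf 1\{M_k\le2\lambda\}\le Cnu^p\min(1,d/u)^\gamma,$$
$$\mathbb E\sum_k\mathbf 1\{M_k>\lambda/2\}\le Cn\min(1,d/v)^\pi .$$

*Proof* The second sum is at most $n$, and at most $l\sum_k\mathbf 1\{|\beta_k|>\lambda/2\}$. Markov's inequality of order $\pi$ gives the second bound.

For the first, put $x_k=\min(\sigma_k,\lambda)/u$ and $\theta_k=\mathbb P(|\beta_k|>2\lambda)$. We claim that
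$$x_k^\nu\le C(1+l\theta_k). \tag{3.7}$$
We may assume $x_k>3A$. Let $z=\min\big((x_k/(3A))^\nu,l/2\big)\ge1$. By (A1),
$$\sigma_kq(l/z)\ge\frac{x_ku\,q(l)}{Az^{1/\nu}}\ge3\lambda ,$$
so $\theta_k\ge z/l$. Since $x_k^\nu\le q(l)^\nu\le Cl$, we also have $x_k^\nu\le Cz$. This proves (3.7).

For a block $P$, put $\Theta_P=\sum_{k\in P}\theta_k$, and let $g_k=e^{-\Theta_P}$ for $k\in P$. By independence,
$$\mathbb E|\beta_k|^p\mathbf 1\{M_k\le2\lambda\}\le e^{\theta_k-\Theta_P}\,\mathbb E\min(|\beta_k|,2\lambda)^p\le Cu^pg_kx_k^p .$$
Moreover $\sum_kg_k\le n$ and $\sum_kg_kx_k^\pi\le n(d/u)^\pi$, while (3.7) gives
$$\sum_kg_kx_k^\nu\le Cl\sum_P(1+\Theta_P)e^{-\Theta_P}\le Cn .$$

Hölder's inequality between the exponents $0$ and $\nu$ yields $\sum_kg_kx_k^p\le Cn$. Applied between $0$ and $\pi$ if $p\le\pi$, and between $\pi$ and $\nu$ otherwise, it yields $\sum_kg_kx_k^p\le Cn(d/u)^\gamma$. □

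Let $j^*$ be the real number such that $2^{-j^*(s+1/2)}=\lambda$. Note that $j^*\asymp L$.

**Proposition 3.1** *Let $s$ satisfy (3.6). Consider a maximum-block rule with nested blocks, as in Sect. 2.2, and a function $l(\lambda)$ such that, as $\lambda\to0$:*

1. *$l(\lambda)$ and the lengths $l_j(\lambda)$, $j^*/2\le j<j_\lambda$, lie in $[2,L^C]$;*
2. *for each $K$, $l_j(\lambda)\asymp l(\lambda)$ uniformly for $|j-j^*|\le K\log L$;*
3. *$l(\lambda')\asymp l(\lambda)$ uniformly for $\lambda/2\le\lambda'\le\lambda$.*

*Attach $u,v$ to $l(\lambda)$ by (3.2), and put $\rho(\lambda)=u^{p-r}+\bar\varepsilon^{\,p}v^{-r}$. Then the rule attains the rate $\rho(\lambda_\varepsilon)$ on $\Sigma(s,\pi)$.*

*Proof* If $2^{-i-1}\le\lambda\le2^{-i}$, monotonicity gives
$$(B+T)(\lambda)\le(B+T)(2^{-i}),\qquad V(\lambda)\le CV(2^{-i-1}).$$
On this interval $\rho$ varies by a bounded factor. Also $\rho\ge L^{-C}\lambda^{p-r}$. By Lemma 3.3, it suffices to show that almost surely $B+V+T=O(\rho)$ along $\lambda=2^{-i}$. Along this sequence, probabilities of order $L^{-2}$ are summable.

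*The tail.* Put $s_1=s-(1/\pi-1/p)_+$. Comparing $\ell_p$ and $\ell_\pi$ norms gives $w_j\sum_k\sigma_{jk}^p\le C2^{-jps_1}$. By (3.6), $s_1>s/(1+2s)$. Hence $\mathbb ET\le C\lambda^{2ps_1}=O(L^{-2}\rho)$.

*Levels far from $j^*$.* Attach $u_j,v_j$ to $l_j$. For $j^*/2\le j<j_\lambda$, Lemma 3.4 gives
$$\mathbb E(B_j+V_j)\le Cd_j^{-r}\Big[u_j^p\min(1,d_j/u_j)^\gamma+\bar\varepsilon^{\,p}\min(1,d_j/v_j)^\pi\Big]. \tag{3.8}$$
Condition (3.6) implies $r/\pi+(p-r)/\nu<1$, and hence $\gamma>r$ and $\pi>r$. The scales $u_j$, $v_j$ and $\bar\varepsilon$ are within a factor $L^C$ of $\lambda$. Therefore
$$\mathbb E(B_j+V_j)\le L^C\lambda^{p-r}2^{-c|j-j^*|}.$$
For $j<j^*/2$, the same estimate follows from $B_j+V_j\le Cd_j^{-r}\lambda^p$.

For $K$ large, the levels with $|j-j^*|>K\log L$ thus have total expectation $O(L^{-2}\rho)$. By Markov's inequality and the Borel–Cantelli lemma, these levels and $T$ contribute $O(\rho)$ almost surely.

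*Levels near $j^*$.* Let $Y$ be the sum of $B_j+V_j$ over $|j-j^*|\le K\log L$. Here $u_j\asymp u$ and $v_j\asymp v$. Summing the geometric series in (3.8) gives $\mathbb EY\le C\rho$.

Furthermore, $Y$ is a sum of independent nonnegative variables, one for each block. For small $\lambda$, each of them is at most
$$Cw_jl_j\lambda^p\le L^{C}2^{-j^*}\lambda^{p-r}\le L^{-2}\rho .$$
So $\operatorname{Var}Y\le CL^{-2}\rho^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $Y=O(\rho)$ almost surely. □

*Proof of Theorem 3.2* Take $l(\lambda)=l_s(\lambda)$. The values $s(j,\lambda)$ are bounded for $j\ge j^*/2$. For $|j-j^*|\le K\log L$, they satisfy $|s(j,\lambda)-s|=O(L^{-1}\log L)$. Lemma 3.1 therefore gives the three hypotheses of Proposition 3.1, and $\rho=2\rho_s$ by (3.3). □

## 4 Applications to particular rules and signals

### 4.1 On block and tree rules

**Corollary 4.1** *Let $1\le\pi<\infty$ and let $Z$ have log-concave tails. Then*
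$$\rho_s(\lambda_\varepsilon)\asymp\Big(\frac{\varepsilon^2\log(1/\varepsilon)}{q(\log(1/\varepsilon))^2}\Big)^{sp/(1+2s)}.$$
*The maximum-block rule with nested blocks of common length $l\asymp L^{p/2}$ attains this rate on $\Sigma(s,\pi)$ whenever $\frac1\pi-\frac1p<2s\min\big(\frac1p,\frac s{1+2s}\big)$.*

*Proof* By (2.4), $q(l)\asymp q(L)=O(\log L)$ whenever $l$ lies between two positive powers of $L$. This gives the order of $\rho_s$.

Now choose $\nu$ so large that (3.6) holds, and apply Proposition 3.1 with $l\asymp L^{p/2}$. Since $\pi>r$,
$$\bar\varepsilon^{\,p}v^{-r}\asymp\lambda^{p-r}L^{-\frac p2(1-r/\pi)}=o(u^{p-r}).\qquad\square$$

This is Autin's maximum-block rule, with the largest order of length allowed in his Proposition 4.3. It uses neither $s$, nor $\pi$, nor the law of $Z$.

**Remark 4.1** For random signs, every realization of $f_\sigma$ belongs to $\mathcal B^s_{\pi,\infty}$. Theorem 3.1 thus has a deterministic consequence. For a given monotone rule, there are at most countably many $s$ such that $\mathcal B^s_{\pi,\infty}$ lies in its maxiset for some rate $o(\lambda_\varepsilon^{2sp/(1+2s)})$.

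For Student amplitudes with $\nu>\max(p,\pi)$, solving (3.1) gives
$$l_s(\lambda)\asymp L^{\frac{s+1/2}{1/\pi+2s/\nu}},\qquad\rho_s(\lambda_\varepsilon)\asymp\Big(\varepsilon^2(\log(1/\varepsilon))^{\frac{\nu-\pi}{\nu+2s\pi}}\Big)^{sp/(1+2s)}. \tag{4.1}$$
Under (3.6), the exponent of $L$ in this length is strictly larger than $p/2$.

**Proposition 4.1** *Under the assumptions of Theorem 3.1, the following hold on $\Sigma(s,\pi)$ for every $s>0$.*

1. *The hard, mean-block and maximean-block rules attain no rate $o(\lambda_\varepsilon^{p-r})$. If $\nu>2$, neither does the hard tree rule.*
2. *A maximum-block rule with lengths $O(L^{p/2})$ attains no rate $o\big((\lambda_\varepsilon/q(L^{p/2}))^{p-r}\big)$. For Student amplitudes and $s$ satisfying (3.6), it therefore misses (4.1) by a positive power of $\log(1/\varepsilon)$.*

*Proof* Take $\sigma_{jk}=d_j$ for all $j,k$. Suppose that some $G=G(\lambda)\in[1,L^C]$ satisfies
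$$\mathbb P\big(\mu_{jk}(\lambda,\beta)\le Gd_j\big)\ge3/4\qquad\text{for all }(j,k)\in I_\lambda .$$
Let $j$ be the first level with $Gd_j\le\lambda/2$. For small $\lambda$, we have $d_j\asymp\lambda/G$ and $j<j_\lambda$.

Each index of this level satisfies both $\mu_{jk}(\lambda,\beta)\le\lambda/2$ and $|Z_{jk}|\ge q(2)$ with probability at least $1/4$. So with probability at least $1/8$ there are at least $n_j/8$ such indices. They are all killed on $\Omega_\varepsilon$. Hence, for every small $\varepsilon$,
$$\mathbb P\big(R_\varepsilon(f_\sigma)\ge c(\lambda_\varepsilon/G)^{p-r}\big)\ge1/8 ,$$
which excludes an almost sure rate of smaller order.

For the first three rules, $\mathbb E\mu_{jk}^p\le Cd_j^p$. For the hard tree rule, $\mathbb E\mu_{jk}^2\le C\sum_{i\ge0}2^id_{j+i}^2\le Cd_j^2$. In these cases a constant $G$ works. For maxima over at most $l$ indices, a union bound allows $G=\max(1,q(4l))$. □

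**Remark 4.2** The lower bound is specific to the class. Let $p=2$, let $4\le\pi<\infty$ and let $Z$ be Gaussian. Chebyshev's inequality and the Borel–Cantelli lemma show that $f_\sigma\in\mathcal B^s_{2,\infty}$ almost surely. On these spaces, blockwise James–Stein shrinkage attains the rate $\varepsilon^{4s/(1+2s)}$ adaptively (Cai 1999, 2012). By Theorem 3.1, no monotone μ-thresholding rule matches it on an interval of values of $s$. That estimator compares the root mean square of a block with a multiple of $\varepsilon$, whereas the mean-block rule compares it with $\lambda_\varepsilon$.

### 4.2 On rules which escape the lower bound

We finally show that Theorem 3.1 needs both its countable exception and the assumption $\pi<\infty$.

**Theorem 4.1** *Let $Z$ be standard Gaussian.*

1. *Let $\pi\ge p$, let $E\subset(0,\infty)$ be countable, and let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. Some monotone μ-thresholding rule attains the rate $\omega(\varepsilon)\varepsilon^{2sp/(1+2s)}$ on $\Sigma(s,\pi)$ for every $s\in E$.*
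2. *The rule $\mu_{jk}(y)=\max_{k'}|y_{jk'}|$ attains the rate $\varepsilon^{2sp/(1+2s)}$ on $\Sigma(s,\infty)$ for every $s>0$.*

Let $\delta_j\in(0,1]$ satisfy $j\delta_j\to\infty$, and put $k_j=\lceil2^{j(1-\delta_j)}\rceil$. For any array $x$, let $x_j^\sharp$ be the $k_j$-th largest of the $|x_{jk}|$. This statistic is 1-Lipschitz for the sup-norm.

**Lemma 4.1** *Let $Z$ be standard Gaussian and $\sigma\in\Sigma(s,p)$. Almost surely, for all large $j$ and all $\lambda>0$,*
$$\sum_k|\beta_{jk}|^p\le j^2n_jd_j^p, \tag{4.2}$$
$$\beta_j^\sharp\le3\lambda\quad\Longrightarrow\quad\sum_k\min(|\beta_{jk}|,2\lambda)^p\le Cn_j\lambda^p(j\delta_j)^{-p/2}. \tag{4.3}$$
*Moreover, almost surely, for each $K>0$ and as $\lambda\to0$,*
$$T+\sum_{j<j_\lambda,\ d_j\le K\bar\varepsilon}w_j\sum_k\min(|\beta_{jk}|,2\lambda)^p=O(\bar\varepsilon^{\,p-r}). \tag{4.4}$$

*Proof* Markov's inequality and the Borel–Cantelli lemma give (4.2). Fix $D>0$. Chebyshev's inequality shows in the same way that, almost surely, for all large $j$,
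$$\sum_k|Z_{jk}|^p\le Cn_j,\qquad\sum_k\min(|\beta_{jk}|,j^Dd_j)^p\le Cn_jd_j^p. \tag{4.5}$$
Indeed, the second sum has mean at most $Cn_jd_j^p$ and variance at most $Cj^{Dp}n_jd_j^{2p}$.

The levels summed in (4.4) have $j\asymp L$. By (4.5), those with $2\lambda\le j^Dd_j$ contribute $O(\bar\varepsilon^{\,p-r})$. By (4.2), the others contribute $O(L^2(\lambda L^{-D})^{p-r})$, and $T=O(L^2\lambda^{2sp})$. Taking $D$ large proves (4.4).

For (4.3), select $k'_j=\lceil2^{j(1-\delta_j/2)}\rceil$ indices with the largest scales $\sigma_{jk}$, and let $\tau_j$ be the least selected scale. For large $j$,
$$\mathbb P\big(|Z|\ge\tfrac12\sqrt{j\delta_j}\big)\ge2^{-j\delta_j/4}.$$
The number of selected indices with $|Z_{jk}|\ge\frac12\sqrt{j\delta_j}$ is thus binomial, with mean at least $2^{j(1-3\delta_j/4)}\ge\max(2k_j,2^{j/4})$. It is smaller than $k_j$ with probability at most $4\cdot2^{-j/4}$. Hence, almost surely, $\beta^\sharp_j\ge\frac12\tau_j\sqrt{j\delta_j}$ for all large $j$.

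If $\beta_j^\sharp\le3\lambda$, it follows that $\tau_j\le6\lambda/\sqrt{j\delta_j}$. The sum in (4.3) is at most $k'_j(2\lambda)^p+\tau_j^p\sum_k|Z_{jk}|^p$, and both terms have the required order. □

*Proof of Theorem 4.1* In both parts $\sigma\in\Sigma(s,p)$, and the rules will satisfy $\mu_{jk}\ge|y_{jk}|$. So Lemmas 3.3 and 4.1 apply, and $T$ is controlled by (4.4).

The levels $j<j^*/2$ contribute $O(\lambda^{p-r/2})$ to $B+V$, which is negligible. We only consider the remaining levels, for which $j\asymp L$. For any $c>0$, the levels with $d_j\ge c\bar\varepsilon$ contribute $O(\bar\varepsilon^{\,p-r})$ to $V$.

*Part 2.* Take $\delta_j=1$, so that $\mu_{jk}(\beta)=\beta_j^\sharp$. By (4.3), $B_j\le Cd_j^{-r}\bar\varepsilon^{\,p}$. Summing this over the levels with $d_j>\bar\varepsilon$, and using (4.4) for the others, gives $B=O(\bar\varepsilon^{\,p-r})$.

Almost surely, $\max_k|Z_{jk}|\le2\sqrt j$ for all large $j$. Since $\sigma_{jk}\le d_j$, a level with $V_j\ne0$ must have $d_j\ge c\bar\varepsilon$. So $V=O(\bar\varepsilon^{\,p-r})$.

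*Part 1: construction.* Enumerate $E$ as $s_1,s_2,\dots$, without repetition. Choose a nonincreasing sequence $\delta_j\to0$, with $j\delta_j\to\infty$, which decreases so slowly that $\delta_{j_\lambda}^{-p/2}\le\omega(\varepsilon)$ for $\lambda=\lambda_\varepsilon$ and small $\varepsilon$. Then choose integers $1\le J_1<J_2<\cdots$ such that
$$2^{j|s_i-s_n|}\ge2^{\sqrt j}\big(aj^22^{j\delta_j}\big)^{1/p}\qquad\text{for }i<n,\ j\ge J_n. \tag{4.6}$$
Put $t_{nj}=\sqrt j\,d_j(s_n)$ and $o_{nj}=2^{-\sqrt j}t_{nj}$, and define
$$\mu_{jk}(y)=\max\Big(|y_{jk}|,\ \max_{n:\,J_n\le j}\min\big(t_{nj},\,y_j^\sharp-o_{nj}\big)\Big),$$
omitting the inner maximum when it is empty. These functions satisfy (2.2) and do not depend on $\lambda$, so the rule is monotone. Fix $s=s_i$, and take $\lambda$ so small that $j^*/2\ge J_i$.

*Part 1: the term $B$.* We distinguish three kinds of levels.

- If $o_{ij}>\lambda$, then $d_j>\lambda2^{\sqrt j}/\sqrt j$. Since $B_j\le Cd_j^{-r}\lambda^p$, these levels contribute $O(\lambda^{p-r}2^{-c\sqrt L})=o(\bar\varepsilon^{\,p-r})$.
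- If $t_{ij}\le2\lambda$, then $d_j\le K\bar\varepsilon$ for some $K$, and (4.4) applies.
- If $o_{ij}\le\lambda$ and $t_{ij}>2\lambda$, then $d_j\ge c\bar\varepsilon$. Either $B_j=0$ or $\beta_j^\sharp\le2\lambda+o_{ij}\le3\lambda$. By (4.3), $B_j\le Cd_j^{-r}\bar\varepsilon^{\,p}\omega(\varepsilon)$.

Altogether, $B=O(\omega(\varepsilon)\bar\varepsilon^{\,p-r})$.

*Part 1: the term $V$.* On the levels with $d_j\le\bar\varepsilon$, the indices with $|\beta_{jk}|>\lambda/2$ contribute $O(\bar\varepsilon^{\,p-r})$, by (4.4). It remains to consider the levels where $\min(t_{nj},\beta_j^\sharp-o_{nj})>\lambda/2$ for some $n$ with $J_n\le j$.

If $s_n\ge s_i$, then $\sqrt j\,d_j(s_i)\ge t_{nj}>\lambda/2$. So $d_j\ge c\bar\varepsilon$, and these levels have already been counted.

If $s_n<s_i$, then $j\ge\max(J_i,J_n)$, and (4.2) and (4.6) give
$$\beta_j^\sharp\le\big(aj^22^{j\delta_j}\big)^{1/p}d_j(s_i)\le2^{-\sqrt j}d_j(s_n)\le o_{nj}.$$
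This case therefore does not occur, and $V=O(\bar\varepsilon^{\,p-r})$. □

To sum up, on random series with $p\le\pi<\infty$, the best gain over hard thresholding that a monotone μ-thresholding rule can achieve on an interval of smoothness values is to divide the effective threshold by $q(l_s)$. Maxima over blocks of the right length achieve this gain. For Gaussian signals it is of order $\sqrt{\log\log(1/\varepsilon)}$.

## References

Aubry J-M, Jaffard S (2002) Random wavelet series. Commun Math Phys 227:483–514

Autin F (2008) Maxisets for μ-thresholding rules. Test 17:332–349

Autin F, Freyermuth J-M, von Sachs R (2011) Ideal denoising within a family of tree-structured wavelet estimators. Electron J Stat 5:829–855

Autin F, Freyermuth J-M, von Sachs R (2014) Block-threshold-adapted estimators via a maxiset approach. Scand J Stat 41:240–258

Cai T (1999) Adaptive wavelet estimation: a block thresholding and oracle inequality approach. Ann Stat 27:898–924

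Cai T (2008) On information pooling, adaptability and superefficiency in nonparametric function estimation. J Multivar Anal 99:421–436

Cai T (2012) Minimax and adaptive inference in nonparametric function estimation. Stat Sci 27:31–50

Cohen A, DeVore R, Kerkyacharian G, Picard D (2001) Maximal spaces with given rate of convergence for thresholding algorithms. Appl Comput Harmon Anal 11:167–191

Fraysse A (2009) Why minimax is not that pessimistic. arXiv:0902.3311

Kerkyacharian G, Picard D (2000) Thresholding algorithms, maxisets and well-concentrated bases. Test 9:283–344

Vovk V (2009) Superefficiency from the vantage point of computability. Stat Sci 24:73–86

Zhang C-H (2005) General empirical Bayes wavelet methods and exactly adaptive minimax estimation. Ann Stat 33:54–100
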